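# Limits of Optimal Spatio-Temporal Decomposition: Universality and Hardness of Split Placement in Sum-of-Squares Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how well one can place the time and state-space splits in sum-of-squares programs for the Region of Attraction (ROA). Recent work optimizes their positions by gradient descent and recovers about 60% of the estimated possible improvement on benchmarks. We show that, at any fixed relaxation order d ≥ 6, no positive percentage can be guaranteed in polynomial time for general polynomial systems.

For every open semialgebraic set O ⊂ (−1,1)^k, we construct a cubic control system with k+2 time splits and the following property. Near the equidistant splitting, the relaxation is exact if the displacements of the last k splits form a point of O, and otherwise it returns the whole state space. Optimal time splitting is therefore ∃ℝ-complete, is NP-hard with three splits, and can require exponentially many digits. These systems have growing dimension. For state-space splits, we prove strong NP-hardness with an almost maximal gap for autonomous systems with three states and a growing number of inputs.

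## 1 Introduction

This work concerns outer approximations of the Region of Attraction (ROA) of polynomial control systems. The work [3] computes them by a hierarchy of sum-of-squares (SOS) programs. The work [2] improves their accuracy at a given degree by splitting time and state space, and [4] develops a similar decomposition for optimal control.

Cibulka, Korda and Haniš [1] treat the split positions as decision variables. They differentiate the underlying semidefinite program and run a first-order method from equidistant splits. On their examples, this closes about 60% of the gap to an optimum estimated by grid search. It leaves open whether an efficient method could close the whole gap, or at least a guaranteed part of it.

We answer this negatively for every fixed order d ≥ 6.

- **Time splits.** Locally, the optimal value can jump between the exact and the trivial bound along the boundary of any bounded open semialgebraic set (Theorem 1). Optimizing the splits is then as hard as solving arbitrary systems of polynomial inequalities, and merely writing down an improvement can take exponential time (Corollary 1).
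- **State splits.** Three states suffice for NP-hardness, with coefficients of polynomial magnitude and an unbounded number of inputs. Under the Exponential Time Hypothesis (ETH), the exponent of exhaustive search is optimal up to a constant on these instances (Theorem 2).

To our knowledge, no complexity bound was known for this problem. The closest result is [5, Proposition 10], which proves NP-hardness of selecting an exactly optimal subset of prescribed cuts for a linear relaxation of a neural network. The work [6] optimizes partition points of McCormick relaxations and exhibits a nonsmooth value function. Many questions about the dynamics themselves are NP-hard [7], but our hardness has a different source: in every instance, the ROA is known in advance to be empty or small.

The form of Theorem 1 is modelled on Mnëv's universality theorem [8, 9]. Encoding circuits by auxiliary variables, tent maps and repeated squaring are standard devices (see [9, 10] for the first and last). Hitting-set reductions were used in control in [11].

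**Structure of the paper.** Section 2 poses the problem. Section 3 recalls the split program and proves two tools. Sections 4 and 5 treat time splits and state splits, and Section 6 concludes.

**Notation.** We write λ for the Lebesgue measure and $\mathcal Lv=\partial_tv+f^\top\nabla_xv$. The class ∃ℝ ⊇ NP consists of the problems reducible in polynomial time to the solvability of real polynomial inequalities. Constants introduced in Sections 4 and 5 are local to those sections.

## 2 Problem Statement

Consider $\dot x=f(t,x,u)$ on $[0,T]$, with $f$ polynomial, $x(t)$ in a box $X$, and $u(t)$ in a box $U$. The ROA $X_0$ consists of the initial states from which an admissible trajectory ends in a basic semialgebraic target $X_T\subset X$.

A *splitting* θ lists the split positions on the time axis and on each state axis. Let $p_d(\theta)$ be the value of the order-$d$ relaxation recalled below. It is an upper bound on $\lambda(X_0)$ [2]. The problem posed in [1] is to minimize $p_d(\theta)$ with a prescribed number of splits on each axis.

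### Motivation example

Take $T=10$, $X=[0,10]$, $X_T=[0,5]$, $U=[-1,1]^2$ and

$$\dot x=1+\Gamma\big(u_1^2(t-2)+u_2^2\big).$$

After time 2 we have $\dot x\ge1$, so $X_0=\emptyset$. Place one time split at $\theta\ge2$. If Γ is large in terms of $d$, a certificate of degree $d$ cannot exclude the impossible motion that rests at $x=0$ until time θ (Lemma 2). That motion ends at $10-\theta$.

The terminal state seen by the relaxation thus *records the split position*, and the target tests the record. Section 4 records many positions at once and applies an arbitrary test to them.

## 3 The split program

### 3.1 Polynomial formulation

The splits cut $[0,T]$ into slabs, indexed by $l$, and $X$ into boxes $X_i$. Following [1, 2], we minimize $\sum_i\int_{X_i}w_i\,d\lambda$ over polynomials $v_{i,l}(t,x)$ and $w_i(x)$ of degree at most $d$, subject to

$$
\begin{aligned}
&\mathcal Lv_{i,l}\le0&&\text{on slab }l\times X_i\times U,\\
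&w_i\ge0,\quad w_i\ge v_{i,\rm first}(0,\cdot)+1&&\text{on }X_i,\\
&v_{i,\rm last}(T,\cdot)\ge0&&\text{on }X_T\cap X_i,\\
&v_{i,l}\ge v_{i,l+1}&&\text{on }X_i\text{, at the time split},\\
&(v_{a,l}-v_{b,l})\,h_{a,b}^\top f\ge0&&\text{on slab }l\times(X_a\cap X_b)\times U.
\end{aligned}\tag{1}
$$

Here $X_a$ and $X_b$ share a face whose normal $h_{a,b}$ points into $X_b$. The outer approximation is $\{x:v(0,x)\ge0\}$, and the objective is at least its volume.

### 3.2 Sum-of-squares relaxation

For a set described by inequalities $g_j\ge0$, let $Q_d$ be the cone of sums $s_0+\sum_js_jg_j$, where each $s_j$ is SOS and each term has degree at most $d$. An interval $[a,b]$ is described by $(s-a)(b-s)\ge0$. An equation is described by two inequalities, and an intersection by the inequalities of both sets.

The relaxation of order $d$ replaces each inequality in (1) by membership in the corresponding $Q_d$. As in [1], the last line becomes two conditions: $\pm(v_{a,l}-v_{b,l})$ is certified where $\pm h_{a,b}^\top f\ge0$. We include the descriptions of the slab, the face and $U$ in these two conditions, a convention that matters only in Lemma 7. The pair $v=0$, $w=1$ is feasible, so $0\le p_d\le\lambda(X)$.

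Our lower bounds hold for (1) itself, and our upper bounds use cubic $v$ and certificates in $Q_6$. The redundant ball constraints of [1, Assumption 1] may therefore be added without changing any statement.

**Lemma 1.** *Suppose the description of a set confines each variable to a nondegenerate interval.*

1. *A polynomial of degree at most 2 in one variable that is nonnegative on its interval belongs to $Q_2$.*
2. *The constant 1 is an interior point of $Q_6$ among polynomials of degree at most 6. In particular, if $-1\in Q_6$, then $Q_6$ contains all such polynomials.*

*Proof.* The first claim is the Markov–Lukács theorem. For the second, rescale the intervals to $[-1,1]$. Telescoping gives $1-m^2\in Q_6$ for every monomial $m$ of degree at most 3. For two such monomials,

$$2(1\pm mm')=(m\pm m')^2+(1-m^2)+(1-m'^2).$$

The products $mm'$ span the polynomials of degree at most 6. ∎

### 3.3 Motions that a certificate cannot exclude

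The next lemma shows that strong control authority on part of a cell acts, for a polynomial certificate, as if it were available throughout the cell.

**Lemma 2.** *Let $\gamma:[a,b]\to\mathbb R^n$ be affine. Let $v$ have degree at most $d$ and satisfy $\mathcal Lv(t,\gamma(t),u)\le0$ on $[a,b]\times U$. Take finitely many vectors $e_j$, functions $g_j$ with $|g_j|\le G$, and intervals $J_j\subset[a,b]$ of length at least $(b-a)/\kappa$. Suppose that, for each $t$, the set $f(t,\gamma(t),U)$ contains all vectors*

$$\dot\gamma+\sum_j\big(g_j(t)+\omega_j\big)e_j,\qquad|\omega_j|\le A\,\mathbf 1_{J_j}(t).$$

*If $A\ge Gd^2(4\kappa)^d$, then $v(b,\gamma(b))\le v(a,\gamma(a))$.*

*Proof.* The polynomial $P_j(t)=e_j^\top\nabla_xv(t,\gamma(t))$ has degree at most $d-1$. Choosing $\omega_j=A\mathbf 1_{J_j}\operatorname{sign}P_j$ gives

$$\frac{d}{dt}v(t,\gamma(t))\le\sum_j\big(G-A\mathbf 1_{J_j}(t)\big)|P_j(t)|.\tag{2}$$

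Drop the index $j$. Some antiderivative of $P$ is bounded on $J$ by $\frac12\int_J|P|$, so Markov's inequality gives $\max_J|P|\le d^2|J|^{-1}\int_J|P|$. Chebyshev's growth bound gives $\max_{[a,b]}|P|\le(4\kappa)^{d-1}\max_J|P|$. Hence

$$\int_a^b|P|\le d^2(4\kappa)^d\int_J|P|,$$

and the right side of (2) has nonpositive integral. ∎

## 4 Splitting time

This section uses no state splits, so the transversality condition [1, Assumption 2] holds vacuously.

### 4.1 Construction

Fix $d\ge6$, $k\ge1$ and an open semialgebraic set $O\subset(-1,1)^k$.

**The test.** A *circuit* with input $\xi\in\mathbb R^k$ is a list of nodes $r_1,\dots,r_N$. Each node is an affine function of ξ and earlier nodes, or the product or maximum of two earlier nodes. The output is $F(\xi)=r_N$.

The set $O$ is a finite union of sets defined by strict polynomial inequalities [12, Theorem 2.7.2]. Hence $O=\{\xi\in(-1,1)^k:F(\xi)>0\}$ for some circuit. We clip the inputs to $[-1,1]$ and replace $F$ by $\min(F,1-|\xi_1|,\dots,1-|\xi_k|)$. The number of added nodes is linear in $k$, and now

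$$F\le1\ \text{ on }\mathbb R^k,\qquad O=\{\xi\in\mathbb R^k:F(\xi)>0\}.$$

**The splits.** Put

$$L=12(k+2),\qquad c_j=(j+2)L,\qquad T=c_{k+1}.$$

There are $k+2$ splits $\theta_{-1}\le\theta_0\le\dots\le\theta_k$ in $[0,T]$, and we set $\theta_{k+1}=T$. The equidistant splitting is $\theta_j=c_j$. Write

$$\xi(\theta)=(\theta_1-c_1,\dots,\theta_k-c_k).$$

**The dynamics.** Let $R\ge T$ bound the absolute values of all nodes for $\|\xi\|_\infty\le kT$, and put $\Gamma=3Rd^2(4T)^d$. The state $x=(y,z,r)$ consists of

- records $y_0,\dots,y_k\in[0,T]$,
- gates $z_{-1},\dots,z_k,z_*\in[0,1]$, whose sum we denote by $Z$,
- nodes $r_1,\dots,r_N\in[-R,R]$.

These ranges define $X$. All inputs range over $[-1,1]$. The equations are

$$\dot y_j=1-u_j^2+\sigma,\qquad\dot z_j=g_j+\sigma,\qquad\dot z_*=-\sum_{j=-1}^kg_j+\sigma,\qquad\dot r_i=\sigma.\tag{3}$$

Each occurrence of σ is a separate copy of $\Gamma(\mu^2(t-2)+\mu'^2)$ with its own inputs $\mu,\mu'$. With further inputs $\alpha_j,\beta_j$, we set

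$$
\begin{aligned}
g_{-1}&=Tu_0^2+t-y_0+\pi_{-1},\qquad g_j=u_j^2+\pi_j\quad(j\ge0),\\
\pi_j&=\Gamma\big(\alpha_j^2(t-c_j+1)+\beta_j^2(c_{j+1}+1-t)\big).
\end{aligned}
$$

The term σ takes every value in $[-\Gamma,\Gamma]$ when $t\le1$ and is nonnegative when $t\ge2$. The term $\pi_j$ is nonnegative on $I_j=[c_j-1,c_{j+1}+1]$. It takes every value in $[-\Gamma,\Gamma]$ when $t$ is at distance at least 1 from $I_j$.

**The target.** Put $\Delta=T-\sum_{j=0}^ky_j$. A point of $X$ belongs to $X_T$ if

$$z=0,\qquad\Delta\ge0,\qquad r_N\le\Delta,$$

and $r$ lists the node values at the input

$$\xi_j=T-c_j-\sum_{i=j}^ky_i,\qquad j=1,\dots,k.\tag{4}$$

Affine and product nodes are imposed as equations. A node $r=\max(r',r'')$ is imposed by $r\ge r'$, $r\ge r''$ and $(r-r')(r-r'')=0$.

### 4.2 Splittings that give the trivial bound

**Lemma 3.** *If $\xi(\theta)\notin O$, then every $v$ feasible in (1) satisfies $v(0,\cdot)\ge0$ on $X$.*

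*Proof.* We join an arbitrary $x^0\in X$ to $X_T$ by a path in $X$ along which $v$ does not increase.

*The path.* The splits cut $[1,T]$ into at most $k+3$ nondegenerate pieces. Call a piece *$j$-confined* if it lies in $[c_j-3,c_{j+1}+3]$, where $-1\le j\le k$. Let τ be the right end of the last $(-1)$-confined piece, or $\tau=1$ if there is none.

At time 1, set $y_0=1$ and the other records to zero. Let $y_j$ grow at unit speed on the $j$-confined pieces, and let $y_0$ also grow at unit speed on $[1,\tau]$. At all other times the records rest. Throughout $[1,T]$, keep $z=0$ and keep $r$ at the node values determined by $y(T)$ through (4). On $[0,1]$, join $x^0$ to the starting point of this path by a straight segment.

*Monotonicity.* The first segment is a true trajectory. Its velocity components are bounded by $2R$, and with zero inputs those of $f$ are bounded by $T$. The terms σ supply the difference.

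On a later piece $[a,b]$, take $u_j=0$ if $y_j$ moves and $u_j=1$ otherwise, with all other inputs zero. Then $f-\dot\gamma=\sum_jg_je_j$, where $|g_j|\le2T$ and $e_j$ is the $z_j$ unit vector minus the $z_*$ unit vector.

If the piece is $j$-confined, then $g_j=0$ on it. For $j=-1$, this holds because $y_0=t$ and $u_0=0$ on $[1,\tau]$. If the piece is not $j$-confined, it contains an interval $J_j$ of length $\min(1,b-a)$ at distance at least 1 from $I_j$. On $J_j$, the term $\pi_j$ adds any value in $[-\Gamma,\Gamma]$ to $g_j$.

Lemma 2 therefore applies with $G=2T$ and $\kappa=T$. By (1), $v$ does not increase at the splits either.

*The endpoint.* If $\Delta\ge1$ at time $T$, the endpoint lies in $X_T$ because $F\le1$. Suppose instead that $\Delta<1$. By construction, $y_0(T)\le3L+3$ and $y_j(T)\le L+6$ for $j\ge1$. These bounds sum to $T+6k+3$, so each record misses its bound by less than $6k+4$. Thus

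$$y_0(T)>2L+6k+23,\qquad y_j(T)>6k+26\quad(j\ge1).$$

Call a piece *long* if its length exceeds 6. The remaining pieces have total length at most $6k+18$, and $\tau\le2L+3$. Hence there is a long $j$-confined piece for each $j=0,\dots,k$. There is also a $(-1)$-confined piece, since otherwise $y_0(T)\le L+7$.

A long $j$-confined piece ends after $c_j+3$, whereas an $i$-confined piece with $i<j$ does not. The $k+2$ pieces just found are therefore distinct and occur in the order of their indices. The piece starting at time 1 is not confined, so all $k+3$ pieces are accounted for. The piece with index $j$ must be $[\theta_j,\theta_{j+1}]$.

A long piece is confined for at most one index, and $[\theta_{-1},\theta_0]$ is not $j$-confined for any $j\ge1$. Consequently,

$$y_0(T)=\theta_1,\qquad y_j(T)=\theta_{j+1}-\theta_j\quad(j\ge1).$$

Thus $\Delta=0$, the input (4) equals $\xi(\theta)$, and $r_N=F(\xi(\theta))\le0$. The endpoint again lies in $X_T$. ∎

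### 4.3 Splittings that give the exact bound

Put $\ell_0=\theta_1$ and $\ell_j=\theta_{j+1}-\theta_j$ for $j\ge1$, so that $\sum_{j=0}^k\ell_j=T$.

**Lemma 4.** *Let $\xi(\theta)\in O$ and $H=\Delta+\sum_{j=1}^k(y_j-\ell_j)^2$. Then $H-\varepsilon\in Q_6(X_T)$ for some $\varepsilon>0$.*

*Proof.* Otherwise $H$ is not interior to $Q_6(X_T)$. Separation and Lemma 1 give a linear functional $E$, nonnegative on $Q_6(X_T)$, with $E[1]=1$ and $E[H]\le0$. It follows that $E[\Delta]=0$ and $E[(y_j-\ell_j)^2]=0$ for $j\ge1$.

For an affine polynomial $h$ and a number $a$, write $h\equiv a$ if $E[(h-a)^2]=0$. By Cauchy–Schwarz, this implies $E[(h-a)m]=0$ whenever $\deg m\le3$. Also, if $e=0$ is an equation of $X_T$, then $E[em]=0$ whenever $\deg m\le2$, because $4m=(m+1)^2-(m-1)^2$.

We show by induction that each node is equivalent to its value at $\xi(\theta)$. This holds for the inputs (4) and is preserved by affine nodes. Suppose $r'\equiv a'$ and $r''\equiv a''$.

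If $r=r'r''$, then

$$E[(r-a'a'')^2]=E\big[(r-a'a'')\big((r'-a')r''+a'(r''-a'')\big)\big]=0.$$

If $r=\max(r',r'')$ with, say, $a'\ge a''$, then

$$0=E[(r-r')(r-r'')]=E[(r-a')^2]+(a'-a'')E[r-r'].$$

Both terms are nonnegative, so $r\equiv a'$.

We conclude that $E[r_N]=F(\xi(\theta))>0=E[\Delta]$. This contradicts $\Delta-r_N\in Q_6(X_T)$. ∎

**Lemma 5.** *If $\xi(\theta)\in O$ and $|\theta_j-c_j|\le1$ for $j=-1,0$, then $p_d(\theta)=0$.*

*Proof.* Call $[\theta_j,\theta_{j+1}]$ slab $j$. It is contained in $I_j$. For $0\le j\le k$, define

$$D_j=\begin{cases}0&\text{before slab }j,\\y_j+z_j+Z+\theta_{j+1}-t-\ell_j&\text{on slab }j,\\y_j+2Z-\ell_j&\text{after slab }j.\end{cases}$$

We make one exception. On slab $-1$, whose length is $\delta=\theta_0-\theta_{-1}\ge1$, we set

$$D_0=\big((t-\theta_{-1})(y_0-t)+z_{-1}\big)/\delta.$$

With ε from Lemma 4 and $\varphi(s)=(1-s/T)^3-1$, put

$$v=-\frac{2\varepsilon}{T^2}-\frac3TD_0+\sum_{j=1}^k\varphi(D_j).$$

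This function is piecewise cubic, because $D_j$ is piecewise affine for $j\ge1$.

*The differential inequality.* The derivative $\mathcal LZ$ is a sum of terms σ. Apart from the exception, $\mathcal LD_j$ is therefore zero before slab $j$, equals $\pi_j$ plus terms σ on slab $j$, and is a sum of terms σ afterwards. On slab $-1$,

$$\delta\,\mathcal LD_0=(T-t+\theta_{-1})u_0^2+(t-\theta_{-1})\sigma+\pi_{-1}+\sigma.$$

In every case, $\mathcal LD_j$ is a sum of squared inputs multiplied by polynomials in $t$ that have degree at most 2 and are nonnegative on the slab. Lemma 1 gives $\mathcal LD_j\in Q_4$. Hence

$$-\mathcal Lv=\frac3T\Big(\mathcal LD_0+\sum_{j\ge1}(1-D_j/T)^2\,\mathcal LD_j\Big)\in Q_6.$$

*The jumps.* Each nonzero increment of $D_j$ at a split is one of

$$y_j+z_j+Z,\qquad Z-z_j,\qquad z_{-1}/\delta,\qquad z_0+Z-z_{-1}/\delta.$$

These are nonnegative combinations of records and gates, so they lie in $Q_2$. Since $A^3-B^3=(A-B)(A^2+AB+B^2)$ and the last factor is SOS, each drop of $v$ lies in $Q_4$.

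*The terminal condition.* Setting $z=0$ changes $v(T,\cdot)$ by multiples of the equations $z=0$, with multipliers of degree at most 2. Such terms lie in $Q_6(X_T)$ with either sign. At $z=0$ and $t=T$, we have $D_j=y_j-\ell_j$ and $\sum_{j\ge0}D_j=-\Delta$. Expanding φ gives

$$v=\frac2{T^2}(H-\varepsilon)+\Big(\frac3T-\frac2{T^2}\Big)\Delta+\frac1{T^3}\sum_{j\ge1}D_j^2\,(T-y_j+\ell_j)\in Q_6(X_T).$$

Finally, $v(0,\cdot)$ is a negative constant. After rescaling $v$ so that this constant is $-1$, the choice $w=0$ is feasible. ∎

### 4.4 Universality and its consequences

**Theorem 1.** *Let $d\ge6$, and let $O\subset(-1,1)^k$ be open and semialgebraic. The cubic system (3) has an empty ROA. With $k+2$ time splits and no state splits:*

1. *$p_d(\theta)=\lambda(X)$ for every splitting with $\xi(\theta)\notin O$.*
2. *$p_d(\theta)=0$ whenever $\xi(\theta)\in O$ and the first two splits lie within distance 1 of their equidistant positions.*

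*Proof.* The two values follow from Lemmas 3 and 5. It remains to show that $X_0=\emptyset$.

Suppose an admissible trajectory ends in $X_T$. The sum $Z$ is nondecreasing on $[2,T]$ and vanishes at $T$. Hence $z=0$ on $[2,T]$, and $g_j\le0$ almost everywhere there. This forces $y_0\ge t$ on $I_{-1}$, and $u_j=0$ almost everywhere on $I_j\cap[0,T]$ for $j\ge0$. The records are nondecreasing after time 2, so $y_0(T)\ge c_1+1$ and $y_j(T)\ge L$ for $j\ge1$. Then $\Delta\le-1$, a contradiction. ∎

On the open cube of radius 1 around the equidistant splitting, $p_d$ is thus discontinuous exactly where $\xi(\theta)\in\partial O$, and its gradient vanishes everywhere else. The differentiability lemma of [1] assumes a unique and strictly complementary solution. Theorem 1 shows that its other assumptions do not even imply continuity. The restriction to semialgebraic $O$ is necessary, since $p_d$ is always semialgebraic by the Tarski–Seidenberg theorem.

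**Corollary 1.** *Fix $d\ge6$. Consider systems of arbitrary dimension with rational data of degree at most $d$, no state splits, and a number of time splits given in unary.*

1. *Deciding whether some splitting has $p_d(\theta)$ below a given rational number is ∃ℝ-complete. Distinguishing $\inf p_d=0$ from $\inf p_d=\lambda(X)$ is already ∃ℝ-hard.*
2. *This distinction is NP-hard with three splits.*
3. *There are three-split instances of size polynomial in $n$, with $\inf p_d=0$, for which every rational splitting better than the equidistant one has a denominator larger than $2^{2^n}$.*

*Proof.* For fixed $d$, the relaxation has polynomial size, and its identities are polynomial in θ and the unknown coefficients. Writing each Gram matrix as $BB^\top$ proves membership in ∃ℝ.

By Theorem 1, $\inf p_d=0$ if $O\ne\emptyset$, and $\inf p_d=\lambda(X)$ otherwise. Each circuit below has polynomially bounded nodes, so (3) can be written down in polynomial time.

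For claim 1, we use Mnëv's theorem: it is ∃ℝ-complete to decide whether there are points in the plane with a prescribed nonzero orientation for every triple [8, 9]. Any such configuration can be scaled into $(-1,1)^2$. Let ξ list the coordinates of the points, and let $F$ be the minimum of the signed determinants.

For claim 2, take a 3-SAT formula in $n$ variables and let $k=1$. Define $s_1=\xi$ and $s_{i+1}=|s_i|-2^{-i}$. Every strict sign pattern of $(s_1,\dots,s_n)$ occurs for some $\xi\in(-1,1)$. Indeed, start from $s_n=\pm2^{-n}$ and set $s_i=\pm(s_{i+1}+2^{-i})$, which keeps $0<|s_i|<2^{1-i}$. Represent the literals by $\pm s_i$, and let $F$ be the minimum over clauses of the largest literal. Then $O\ne\emptyset$ exactly when the formula is satisfiable.

For claim 3, compute $\rho=2^{-2^n}$ by squaring $1/2$ repeatedly, and take $F=\min(\xi,\rho-\xi)$. The equidistant splitting has value $\lambda(X)$. Any better splitting satisfies $0<\theta_1-c_1<\rho$, and $c_1$ is an integer. ∎

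Claim 3 needs no complexity assumption. No polynomial-time algorithm that outputs fractions or floating-point numbers can improve on equidistant splits whenever an improvement exists.

## 5 Splitting the state space

The preceding reductions use many states and fine precision, while the experiments in [1] split the state space in dimensions two and three. We now show that hardness persists with three states and with good splits located at integers.

### 5.1 Construction

Let $S_1,\dots,S_q\subset\{1,\dots,m\}$ be nonempty. A *hitting set* is a subset of $\{1,\dots,m\}$ that meets every $S_j$. Fix integers $d\ge6$, $\nu\ge3$ and $N\ge4q+3$, and put

$$
\begin{gathered}
B=10m+10,\qquad T=B+1,\qquad Y=4q+4,\qquad H=2\nu Y,\qquad\eta=\frac1{20NB},\\
W=\frac{H+Y}\eta,\qquad\Lambda=2\nu(W+9B),\qquad M=36q(1+2\Lambda),\qquad\Gamma=2Md^2(4B)^d.
\end{gathered}
$$

Let $C$ consist of the points $(a,4j)$ with $a\in\{0,\dots,B\}$ and $1\le j\le q$, except for $(10i,4j)$ and $(10i+1,4j)$ when $i\in S_j$. With all inputs in $[-1,1]$, consider

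$$
\begin{aligned}
\dot x_1&=1+\Lambda(u_1^2+u_2^2),\\
\dot x_2&=\eta(1+\Lambda u_2^2),\\
\dot x_3&=M+\Gamma\Big(u_3^2+u_4^2(x_1-1)+\sum_{a\in C}u_a^2\big((x_1-a_1)^2+(x_2-a_2)^2-1\big)\Big),
\end{aligned}\tag{5}
$$

$$X=[-\Lambda,B]\times[-H,Y]\times[0,1],\qquad X_T=[B-1,B]\times[3,4q+1]\times[0,1].$$

Each set $S_j$ corresponds to a lane near $x_2=4j$. Each of its elements creates an obstacle in that lane, where $x_3$ is driven out of its range.

We split only the axes $x_1$ and $x_2$. Both velocities are positive, so [1, Assumption 2] holds for every such splitting.

### 5.2 Splittings and hitting sets

Let $A(\theta)$ be the set of $i\in\{1,\dots,m\}$ for which the interval $(10i-2,10i+3)$ contains at least two $x_1$-splits.

**Lemma 6.** *If θ has at most $N$ splits on $x_2$ and $A(\theta)$ is not a hitting set, then $p_d(\theta)\ge(1-1/\nu)\lambda(X)$.*

*Proof.* Choose $j$ with $A(\theta)\cap S_j=\emptyset$. Since $\eta B(N+1)<1/2$, some interval $[\bar x,\bar x+\eta B]\subset[4j,4j+\frac12]$ contains no $x_2$-split.

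Consider $x^0\in X$ with $x_1^0\le-W$ and $x_2^0\le0$. Each of these two conditions excludes at most a fraction $1/(2\nu)$ of $X$. It therefore suffices to show that $v(0,x^0)\ge0$ for every feasible $v$.

On $[0,1]$, move along the straight segment from $x^0$ to $(0,\bar x,x_3^0)$. With $D=(\bar x-x_2^0)/\eta\in[1,W]$, this is the true trajectory generated by

$$u_1^2=\frac{-x_1^0-D}\Lambda,\qquad u_2^2=\frac{D-1}\Lambda,\qquad u_4^2=\frac M{\Gamma(1-x_1)},$$

with the other inputs zero. On $[1,T]$, continue along

$$\gamma(t)=\big(t-1,\ \bar x+\eta(t-1),\ x_3^0\big),$$

which ends in $X_T$. All faces are crossed in the positive direction, so $v$ does not increase there. Passing through an edge amounts to successive face crossings at one point.

Call $x_1\in[0,B]$ *free* if it lies outside $[10i-\frac12,10i+\frac32]$ for all $i\in S_j$. At a free value, the first two coordinates of γ are within squared distance $1/2$ of a point of $C$. There, $\dot x_3$ can take every value in $M+[-\Gamma/2,\Gamma/2]$ while $u_1=u_2=0$.

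The $x_1$-splits cut $[0,B]$ into pieces, none of which lies inside $(10i-2,10i+3)$ with $i\in S_j$. Each piece is thus either entirely free or contains a free unit interval $[10i-2,10i-1]$ or $[10i+2,10i+3]$. Lemma 2 applies on every piece, in the $x_3$ direction, with $G=M$ and $\kappa=B$. Hence $v(0,x^0)\ge v(T,\gamma(T))\ge0$. ∎

**Lemma 7.** *Let $A$ be a hitting set. Split $x_1$ at $10i$ and $10i+1$ for $i\in A$, and split $x_2$ at $1,\dots,4q+3$. Then $p_d(\theta)\le\lambda(X)/\nu$.*

*Proof.* Put $c=1/(36q)$ and $\chi_j(x_2)=\max(0,3-|x_2-4j|)^2$. Each $\chi_j$ is continuous and, on every cell, is the square of an affine function with $|\chi_j'|\le6$. Moreover, $\sum_j\chi_j\le9$ everywhere and $\sum_j\chi_j\ge1$ on $[2,4q+2]$.

For each $j$, choose $s_j=10i$ with $i\in A\cap S_j$. Define

$$V_j=\begin{cases}9c+20\eta(B-s_j),&x_1\le s_j,\\\chi_j\,\big(x_1-s_j+c(1-x_3)\big)+20\eta(B-x_1),&s_j\le x_1\le s_j+1,\\\chi_j+20\eta(B-x_1),&x_1\ge s_j+1,\end{cases}$$

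and let $v=2(\sum_jV_j-1)$. We use Lemma 1 throughout.

*The differential inequality.* On the left region, $V_j$ is constant. On the middle region, put $b_1=x_1-s_j$, $b_2=c(1-x_3)$ and $b=b_1+b_2$. Then

$$-\mathcal LV_j=\chi_j\,(c\dot x_3-\dot x_1)+(20-\chi_j'b)\,\dot x_2+20\eta\Lambda u_1^2.\tag{6}$$

On the right region, the same formula holds without the first term and with $b_1=1$, $b_2=0$.

The second term of (6) lies in $Q_4$, because $\dot x_2$ is SOS and

$$2(20-\chi_j'b)=(\chi_j'-b)^2+(36-\chi_j'^2)+(b_1-b_2)^2+2(1-b_1^2)+2(1-b_2^2).$$

For the first term, note that $cM-\dot x_1=\Lambda(1-u_1^2)+\Lambda(1-u_2^2)$. Consider a middle cell on which $\chi_j$ is not identically zero. On this cell $x_1\ge1$. For $a\in C$, we have $(x_1-a_1)^2\ge1$ throughout the cell if $a_2=4j$, and $(x_2-a_2)^2\ge1$ throughout the cell otherwise. The coefficient of each squared input in $\dot x_3$ thus lies in $Q_2$, and the first term of (6) lies in $Q_6$.

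*The faces.* The function $v$ is continuous across $x_2$-splits. The drops of $V_j$ at $s_j$ and $s_j+1$ are

$$c(9-\chi_j+\chi_jx_3)\qquad\text{and}\qquad c\chi_j(1-x_3),$$

and both lie in $Q_4$. The opposite condition on an $x_1$-face is imposed where $-\dot x_1\ge0$. It holds automatically, because $-1=\Lambda(u_1^2+u_2^2)-\dot x_1$ belongs to that cone.

*The terminal condition.* On a cell meeting $X_T$,

$$v/2=\Big(\sum_j\chi_j-1\Big)+20q\eta(B-x_1)\in Q_2.$$

On any other cell, the description of the intersection confines one variable to two disjoint intervals, so $-1\in Q_2$.

*The objective.* We have $q(9c+20\eta B)\le1/2$. To the left of the first $x_1$-split, $v$ is therefore a constant at most $-1$, and we take $w=0$.

Elsewhere we take $w=18$. On the three regions, $\chi_j+9c+20\eta B-V_j$ equals, respectively,

$$\chi_j+20\eta s_j,\qquad\chi_j(s_j+1-x_1)+c(9-\chi_j+\chi_jx_3)+20\eta x_1,\qquad9c+20\eta x_1.$$

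All three lie in $Q_4$. Together with $9-\sum_j\chi_j\in Q_2$, this gives $w-v-1=19-2\sum_jV_j\in Q_4$. The objective is at most $18B\lambda(X)/\Lambda\le\lambda(X)/\nu$. ∎

**Theorem 2.** *Fix integers $d\ge6$, $\nu\ge3$ and $\rho\ge1$. Consider autonomous quartic systems with three states, any number of inputs, and boxes $X,U,X_T$, whose data are ratios of polynomially bounded integers. Let $K_1,K_2$ be the numbers of splits on the first two state axes, with no other splits.*

1. *It is NP-hard to distinguish between the following cases:*
   - *some splitting with $(K_1,K_2)$ splits has $p_d\le\lambda(X)/\nu$;*
   - *every splitting with at most $(\rho K_1,\rho K_2)$ splits has $p_d\ge(1-1/\nu)\lambda(X)$.*
2. *Under ETH, no algorithm with running time $\psi(K_1)\,n^{o(K_1)}$ always finds, in the first case, a splitting with $(K_1,K_2)$ splits and $p_d<(1-1/\nu)\lambda(X)$. Here $n$ is the input size and ψ is any computable function.*

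*Proof.* Given a set system and $k\le m$, use (5) with $K_1=2k$, $K_2=4q+3$ and $N=\rho K_2$. All numerators and denominators in the data are polynomially bounded in $m$ and $q$.

If there is a hitting set of size $k$, Lemma 7 gives the first case. If there is none of size at most $\rho k$, Lemma 6 gives the second, because $|A(\theta)|\le\rho k$. For every constant ρ, distinguishing these two kinds of set systems is NP-hard (see [13]). This proves claim 1.

For claim 2, let the $S_j$ be the closed neighbourhoods of a graph. By Lemma 6, any splitting with the stated value yields a dominating set $A(\theta)$ of size at most $k$. Under ETH, the existence of such a set cannot be decided in time $\psi(k)\,n^{o(k)}$ for any computable ψ [14]. ∎

On these instances, trying the at most $m^{K_1/2}$ candidate splittings of Lemma 7 succeeds, so the exponent in claim 2 is optimal up to a constant. Taking $A=\{1,\dots,m\}$ in Lemma 7 also shows that $\lambda(X_0)\le\lambda(X)/\nu$ in every instance. The difficulty lies entirely in placing a limited number of splits.

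## 6 Conclusion

We have shown that, at every fixed order $d\ge6$, the improvement observed in [1] cannot become a polynomial-time guarantee for general polynomial systems. Optimal time splitting is ∃ℝ-complete, even though each evaluation of its objective is a convex program. State splitting is strongly NP-hard with three states, even if the number of splits may be multiplied by a constant.

These are worst-case results, and they do not contradict the experiments in [1]. Our systems are built after $d$ is fixed, have gains exponential in $d$, and use many inputs that enter quadratically. We leave open the orders below six, state splits in dimension two, and restricted classes such as uncontrolled or linear time-invariant systems.
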